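\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{A Short Proof of Bernstein Inequalities for High-dimensional
Nonlinear Vector Autoregressive Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Chen and Wu (2025) obtained Bernstein-type inequalities for Lipschitz
functions of nonlinear vector autoregressive (VAR) processes. Their bounds are
free of the dimension and of logarithmic factors, and for bounded functions they
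need only two moments of the errors. We give a short proof that uses no
martingales. An induction controls how the moment generating function depends on
the starting point. Jensen's inequality then shows that each new observation
multiplies the moment generating function at $\lambda$ by at most
$1+O(\lambda^2)$. One argument covers both the finite moment and the exponential
moment case, with explicit constants. We also correct the scaling of one term in
the original statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

Vector autoregressions with many components are a standard tool in economics,
genomics and neuroscience. The analysis of regularized estimators for such
models, as in \citet{basu}, requires a large number of sample averages to be
close to their means at once, and so it rests on exponential tail bounds. Under
general weak dependence conditions, the Bernstein-type bounds of \citet{mpr} and
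\citet{zhang} carry logarithmic factors that are absent for independent data.

\citet{hcw} removed these factors for the nonlinear VAR model
\begin{equation}\label{eq:model}
X_t=h(X_{t-1})+\epsilon_t,\qquad t\in\ZZ,
\end{equation}
in which the errors $\epsilon_t\in\RR^p$ are i.i.d.\ and $h$ is a componentwise
contraction. Their Theorem~1 is the subject of this paper; we do not revisit
their results on sparse additive estimation. Their proof, the only one known to
us, expands the sum in martingale differences indexed by the infinite past and
bounds these by the coupling of \citet{wu}. See \citet{chenwu} for earlier work
on linear processes. For a bounded function, each difference is dominated by an
infinite series of truncated variables. The exponential moment of this series is
found by splitting it in two, estimating all moments of both pieces, and applying
Stirling's formula. The remote past is treated separately, by Burkholder's
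inequality under finite moments and by another argument under exponential
moments.

There is also a large literature on concentration for contractive Markov chains.
\citet{dgw} assume sub-Gaussian transitions, and \citet{jo} assume bounded steps.
\citet{df} prove Bernstein inequalities under exponential moments, and the
exponential moment case below is close to their results. The harder case is that
of a bounded function and errors with only two moments. Operator methods, which
go back to \citet{nagaev}, do treat bounded functions. \citet{kloeckner} uses
eigenvalue perturbation theory in a Banach algebra. \citet{jsf}, and the short
proofs of \citet{huangli} and \citet{kachaiev}, need a gap condition in $L^2$ of
the stationary law, which contraction of $h$ does not supply.

Our objective is to prove the theorem by a direct induction on the sample size.
The martingale expansion, the truncated series and the separate tail bounds for
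the remote past are not needed, and no concentration or spectral theorem is
invoked. Several ingredients are borrowed. That a transfer operator preserves a
class of positive functions with controlled ratios is a classical idea in
thermodynamic formalism \citep{bowen,liverani}; see \citet{munch} for related
nonlinear gradient estimates for Markov chains. \citet{jo} also propagate a
Lipschitz bound through a Laplace transform. The symmetrization in
Lemma~\ref{lem:sym} is standard and is used similarly by \citet{kontorovich}.
What we add is a ratio bound that grows only \emph{linearly} in a suitable
distance (Lemma~\ref{lem:ratio}), and its combination with stationarity in the
one-step inequality \eqref{eq:step}.

Section~\ref{sec:bern} states the inequalities and compares them with the
original formulation. Section~\ref{sec:proofs} contains the proofs.

We use the following notation. For $x\in\RR^p$, let
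$\abs(x)=(|x_1|,\ldots,|x_p|)^\top$ and $\|x\|_1=\sum_j|x_j|$. Inequalities
between vectors are read coordinatewise. For a matrix $H$, let
$\|H\|_\infty=\max_j\sum_k|H_{jk}|$, so that
$\|H^\top x\|_1\le\|H\|_\infty\|x\|_1$. For a random variable $\xi$, let
$\|\xi\|_{L^m}=(\EE|\xi|^m)^{1/m}$. Superscripts denote coordinates of random
vectors, and $\mu_m=\max_j\|\epsilon_0^{(j)}\|_{L^m}$.

\section{Bernstein Inequalities for Contractive VAR Processes}\label{sec:bern}

The three assumptions below are those of \citet{hcw}. They allow arbitrary
dependence among the coordinates of $\epsilon_t$.

\begin{assumption}\label{as:h}
There are $0<\rho<1$ and a $p\times p$ matrix $H$ with nonnegative entries such
that $\|H\|_\infty\le\rho$ and $\abs(h(x)-h(y))\le H\abs(x-y)$ for all
$x,y\in\RR^p$.
\end{assumption}

\begin{assumption}\label{as:moment}
Either (i) $\mu_q<\infty$ for some $q\ge2$, or (ii)
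$\mu_e:=\max_j\EE\exp(c_0|\epsilon_0^{(j)}|)<\infty$ for a fixed constant
$c_0>0$.
\end{assumption}

\begin{assumption}\label{as:g}
The function $g:\RR^p\to\RR$ satisfies $|g(x)-g(y)|\le G^\top\abs(x-y)$ for all
$x,y\in\RR^p$, where $G$ is a nonnegative vector. Put $\tau=\|G\|_1$.
\end{assumption}

As in that paper, $(X_t)$ is the stationary solution of \eqref{eq:model}, for
which $X_t$ is a function of $(\epsilon_s)_{s\le t}$. Write
\[
S_n=\sum_{t=1}^n\big(g(X_t)-\EE g(X_t)\big).
\]
We take $\tau$, $\mu_2$ and the bound $M$ below to be positive, since otherwise
$S_n=0$.

\begin{theorem}[\citealp{hcw}]\label{thm:bern}
Let Assumptions~\ref{as:h} and~\ref{as:g} hold, and let $n\ge1$ and $z\ge0$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:moment}(i), if $\sup_x|g(x)|\le M$, then
\begin{equation}\label{eq:bern1}
\PP(|S_n|\ge z)\le2\exp\Big\{-\frac{z^2}{c_1\tau^2n+c_2Mz}\Big\},
\qquad c_1=\frac{32\mu_2^2}{(1-\rho)^4},\quad c_2=\frac{8}{1-\rho}.
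\end{equation}
\item[(ii)] Under Assumption~\ref{as:moment}(ii),
\begin{equation}\label{eq:bern2}
\PP(|S_n|\ge z)\le2\exp\Big\{-\frac{z^2}{c_3\tau^2n+c_4\tau z}\Big\},
\qquad c_3=\frac{128\mu_e}{c_0^2(1-\rho)^4},\quad c_4=\frac{16}{c_0(1-\rho)^2}.
\end{equation}
\end{itemize}
\end{theorem}

None of the constants involves $p$ or $n$. Since $\mu_2\le\mu_q$, one may replace
$\mu_2$ by $\mu_q$ in $c_1$.

\begin{remark}[Scaling in part (i)]\label{rem:scale}
\citet{hcw} print $c_2\tau Mz$ where \eqref{eq:bern1} has $c_2Mz$. Their proof is
carried out for $\tau=1$, where the two agree, and applying that case to $g/\tau$
gives the form \eqref{eq:bern1}. Inequality \eqref{eq:bern1} implies the printed
one for every $\tau\ge1$, and for every $\tau\ge\tau_0>0$ if $c_2$ is replaced by
$c_2/\tau_0$.

The printed form cannot hold uniformly as $\tau\to0$. Take $p=n=1$, $h=0$, and
symmetric errors with $\PP(|\epsilon_t|\ge s)=e^{-s}$. Let
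$g(x)=L^{-2}\max\{-L,\min(x,L)\}$, $\tau=L^{-2}$ and $z=M=L^{-1}$. The printed
bound would read $e^{-L}\le2\exp\{-L^2/(c_1+c_2)\}$, which fails for large $L$
whatever the constants. Thus \eqref{eq:bern1} is the correct statement for
general $\tau$.
\end{remark}

The original theorem leaves its constants unspecified. A remark following it
reports the values $32e^2\mu_2^2(-\rho^2\log\rho)^{-2}$ for $c_1$ and
$8e(-\rho^2\log\rho)^{-1}$ for $c_2$. Because $-\rho^2\log\rho\le1-\rho$, the
next result improves on both. It is not used in the proof of
Theorem~\ref{thm:bern}.

\begin{proposition}\label{prop:const}
Theorem~\ref{thm:bern}(i) also holds with $c_1=24\mu_2^2/(1-\rho)^2$ and
$c_2=8/(1-\rho)$.
\end{proposition}

\paragraph{Proof Sketch.}
Let $u_n(x)=\EE(e^{\lambda S_n}\mid X_1=x)$. For a suitable weighted $\ell_1$
distance $d$, contraction gives $u_n(x)/u_n(y)\le e^{\lambda d(x,y)}$ for all
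$n$. When $g$ is bounded and $\lambda$ is small, the same induction gives the
better bound $1+\lambda d(x,y)$, and this is why two moments suffice. By Jensen's
inequality, $\EE e^{\lambda S_n}/\EE e^{\lambda S_{n-1}}$ is at most the mean of
$u_n(X_0)/u_n(X_0')$ over two independent stationary points. Symmetry cancels the
first order term in this mean and leaves $1+O(\lambda^2)$.

\section{Proofs}\label{sec:proofs}

Let $(X_t',\epsilon_t')_{t\in\ZZ}$ be an independent copy of
$(X_t,\epsilon_t)_{t\in\ZZ}$. Put $r=(1+\rho)/2$, $A=4/(1-\rho)^2$, and
\[
w^\top=\sum_{k\ge0}r^{-k-1}G^\top H^k,\qquad
d(x,y)=w^\top\abs(x-y),\qquad D=d(X_0,X_0').
\]
Then $\|w\|_1\le\tau/(r-\rho)=2\tau/(1-\rho)$ and $G^\top+w^\top H=rw^\top$.
Hence Assumptions~\ref{as:h} and~\ref{as:g} give
\begin{equation}\label{eq:contract}
|g(x)-g(y)|+d(h(x),h(y))\le r\,d(x,y).
\end{equation}
Iterating Assumption~\ref{as:h}, we have
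\[
\abs(X_0-X_0')\le\sum_{k=0}^{N-1}H^k\abs(\epsilon_{-k}-\epsilon_{-k}')
+H^N\abs(X_{-N}-X_{-N}').
\]
By stationarity, the last term tends to $0$ in probability as $N\to\infty$.
Minkowski's inequality therefore yields
\begin{equation}\label{eq:D}
\|D\|_{L^m}\le\frac{2\mu_m\|w\|_1}{1-\rho}\le A\tau\mu_m,\qquad m\ge1.
\end{equation}
In the same way $X_0-X_0'$, and hence $X_0$, is square integrable. From now on we
subtract a constant from $g$ so that $\EE g(X_0)=0$. This preserves
\eqref{eq:contract} and, in part (i), the bound $|g(x)-g(y)|\le2M$.

For $\lambda\ge0$, define functions $u_n:\RR^p\to(0,\infty]$ by
\[
u_0=1,\qquad u_n=e^{\lambda g}\,Pu_{n-1},\qquad\text{where }
Pu(x)=\EE u(h(x)+\epsilon_0).
\]
By the Markov property and stationarity,
$Z_n:=\EE e^{\lambda S_n}=\EE u_n(X_0)=\EE Pu_n(X_0)$, with $Z_0=1$.

\subsection{Proof of Theorem~\ref{thm:bern}}

\begin{lemma}\label{lem:sym}
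If $\xi$ and $\xi'$ are i.i.d.\ and integrable, then
$\EE e^{\xi}\le e^{\EE\xi}\,\EE\cosh(\xi-\xi')$.
\end{lemma}

\begin{proof}
By Jensen's inequality and independence,
$e^{-\EE\xi}\,\EE e^{\xi}\le\EE e^{-\xi'}\,\EE e^{\xi}=\EE e^{\xi-\xi'}$. The
last term equals $\EE\cosh(\xi-\xi')$ because $\xi-\xi'$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:ratio}
In part (i), let $\varphi(s)=1+s$ and $0\le\lambda\le(1-\rho)/(4M)$. In part
(ii), let $\varphi(s)=e^s$ and $\lambda\ge0$. Then, for all $n\ge0$ and
$x,y\in\RR^p$,
\[
u_n(x)\le\varphi(\lambda d(x,y))\,u_n(y).
\]
\end{lemma}

\begin{proof}
The case $n=0$ is clear. Put $a=\lambda|g(x)-g(y)|$ and
$b=\lambda d(h(x),h(y))$, so that $a+b\le r\lambda d(x,y)$ by
\eqref{eq:contract}. Since $d$ is translation invariant, the claim for $n-1$
gives $u_{n-1}(h(x)+\epsilon_0)\le\varphi(b)\,u_{n-1}(h(y)+\epsilon_0)$. Taking
expectations, we get
\[
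u_n(x)\le e^a\varphi(b)\,u_n(y).
\]
In part (ii), $e^a\varphi(b)=e^{a+b}\le e^{\lambda d(x,y)}$. In part (i), we have
$a\le2\lambda M\le1-r$, so
\[
e^a(1+b)\le\frac{1+b}{1-a}=1+\frac{a+b}{1-a}\le1+\lambda d(x,y).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bern}]
Let $K=\EE\cosh\big(\log\varphi(\lambda D)\big)$. We first check that
$K\le1+v\lambda^2$ for $0\le\lambda\le1/B$, where
\[
(v,B)=\Big(\frac{(A\tau\mu_2)^2}{2},\ \frac{4M}{1-\rho}\Big)\ \text{ in part (i)},
\qquad
(v,B)=\Big(\frac{2\mu_e(A\tau)^2}{c_0^2},\ \frac{2A\tau}{c_0}\Big)\ \text{ in part (ii)}.
\]
In part (i), this follows from \eqref{eq:D} and
$\cosh(\log(1+s))=1+s^2/(2+2s)\le1+s^2/2$ for $s\ge0$. In part (ii), \eqref{eq:D}
and $\mu_m^m\le m!\,\mu_e/c_0^m$ give
\[
K=\EE\cosh(\lambda D)\le1+\mu_e\sum_{k\ge1}(A\tau\lambda/c_0)^{2k}\le1+v\lambda^2.
\]

For such $\lambda$ we show by induction that $Z_n\le K^n$. Suppose that
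$Z_{n-1}=\EE Pu_{n-1}(X_0)$ is finite. Then $u_n$ is finite at some point. By
Lemma~\ref{lem:ratio} it is finite everywhere, and
\begin{equation}\label{eq:log}
|\log u_n(x)-\log u_n(y)|\le\log\varphi(\lambda d(x,y))\le\lambda d(x,y).
\end{equation}
In particular, $\xi=\log u_n(X_0)$ is integrable. Since $\EE g(X_0)=0$, Jensen's
inequality gives $\EE\xi=\EE\log Pu_{n-1}(X_0)\le\log Z_{n-1}$. Now
Lemma~\ref{lem:sym} and the first inequality in \eqref{eq:log} yield
\begin{equation}\label{eq:step}
Z_n=\EE e^{\xi}\le e^{\EE\xi}K\le Z_{n-1}K,
\end{equation}
which completes the induction.

Thus $Z_n\le e^{nv\lambda^2}$ for $0\le\lambda\le1/B$. Choose
$\lambda=z/(2nv+Bz)$, so that $nv\lambda\le z/2$. By Markov's inequality,
\begin{equation}\label{eq:chernoff}
\PP(S_n\ge z)\le e^{-\lambda z+nv\lambda^2}\le e^{-\lambda z/2}
=\exp\Big\{-\frac{z^2}{4nv+2Bz}\Big\}.
\end{equation}
Adding the same bound for $-g$ and inserting the values of $v$ and $B$ gives
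\eqref{eq:bern1} and \eqref{eq:bern2}.
\end{proof}

\begin{remark}
\citet{hcw} note that it is enough to assume $\|H^m\|_\infty\le\rho$ for some
$m\ge1$. The proof above covers this case. Indeed, $\|H^k\|_\infty\le C\gamma^k$
for all $k$, with $\gamma=\rho^{1/m}$ and
$C=\max_{0\le k<m}\gamma^{-k}\|H^k\|_\infty$. One replaces $\rho$ by $\gamma$
throughout, and $A$ by $4C^2/(1-\gamma)^2$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:const}}

\begin{proof}
Since $|S_n|\le2Mn$, we may assume $z\le2Mn$. If $n<2/(1-\rho)$, then
$z/(c_2M)<1/2<\log2$, and the asserted bound exceeds $1$. So let
$n\ge2/(1-\rho)$, $0\le\lambda\le(1-\rho)/(4M)$ and $W=2\tau/(1-\rho)$.

Let $Y,Y'$ be i.i.d.\ random vectors whose coordinates have variance at most
$s^2$. Then $\EE d(Y,Y')^2\le2W^2s^2$. Lemma~\ref{lem:sym}, \eqref{eq:log} and
the bound on $\cosh(\log(1+\cdot))$ used above give, for every $k\ge0$,
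\begin{equation}\label{eq:rev}
\log\EE u_k(Y)\le\EE\log u_k(Y)+(\lambda Ws)^2.
\end{equation}
Apply this to $Y=h(x)+\epsilon_0$ with $s=\mu_2$, and integrate over $x$ with
respect to the stationary law. We obtain
\[
\EE\log u_{k+1}(X_0)=\EE\log Pu_k(X_0)\le\EE\log u_k(X_0)+(\lambda W\mu_2)^2,
\]
and so $\EE\log u_n(X_0)\le n(\lambda W\mu_2)^2$.

Next let $s^2=\max_j\Var X_0^{(j)}$, which is finite. Each coordinate $h_j$ of
$h$ satisfies
$\Var h_j(X_0)=\frac12\|h_j(X_0)-h_j(X_0')\|_{L^2}^2\le\rho^2s^2$. As
$\epsilon_1$ is independent of $X_0$, it follows that $s^2\le\rho^2s^2+\mu_2^2$.
Hence $s^2\le\mu_2^2/(1-\rho^2)\le n\mu_2^2/2$. Applying \eqref{eq:rev} to
$Y=X_0$ now gives $\log Z_n\le\frac32n(\lambda W\mu_2)^2$. Therefore
\eqref{eq:chernoff} holds for $g$ and for $-g$ with $v=6\tau^2\mu_2^2/(1-\rho)^2$
and $B=4M/(1-\rho)$, which is the claim.
\end{proof}

\begin{thebibliography}{99}

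\bibitem[Basu and Michailidis(2015)]{basu}
Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse
high-dimensional time series models. \emph{Annals of Statistics}, 43:1535--1567.

\bibitem[Bowen(1975)]{bowen}
Bowen, R. (1975). \emph{Equilibrium States and the Ergodic Theory of Anosov
Diffeomorphisms}. Lecture Notes in Mathematics 470. Springer.

\bibitem[Chen and Wu(2018)]{chenwu}
Chen, L. and Wu, W.~B. (2018). Concentration inequalities for empirical processes
of linear time series. \emph{Journal of Machine Learning Research},
18(231):1--46.

\bibitem[Dedecker and Fan(2015)]{df}
Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz
functionals of iterated random functions. \emph{Stochastic Processes and their
Applications}, 125:60--90.

\bibitem[Djellout et~al.(2004)]{dgw}
Djellout, H., Guillin, A., and Wu, L. (2004). Transportation cost-information
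inequalities and applications to random dynamical systems and diffusions.
\emph{Annals of Probability}, 32:2702--2732.

\bibitem[Han et~al.(2025)]{hcw}
Han, Y., Chen, L., and Wu, W.~B. (2025). Estimation of high-dimensional nonlinear
vector autoregressive models. arXiv:2511.18641.

\bibitem[Huang and Li(2024)]{huangli}
Huang, D. and Li, X. (2024). Bernstein-type inequalities for Markov chains and
Markov processes: a simple and robust proof. arXiv:2408.04930.

\bibitem[Jiang et~al.(2018)]{jsf}
Jiang, B., Sun, Q., and Fan, J. (2018). Bernstein's inequalities for general
Markov chains. arXiv:1805.10721.

\bibitem[Joulin and Ollivier(2010)]{jo}
Joulin, A. and Ollivier, Y. (2010). Curvature, concentration and error estimates
for Markov chain Monte Carlo. \emph{Annals of Probability}, 38:2418--2442.

\bibitem[Kachaiev(2026)]{kachaiev}
Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov
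chains. arXiv:2609.23098.

\bibitem[Kloeckner(2017)]{kloeckner}
Kloeckner, B.~R. (2017). Effective limit theorems for Markov chains with a
spectral gap. arXiv:1703.09623.

\bibitem[Kontorovich(2013)]{kontorovich}
Kontorovich, A. (2013). Concentration in unbounded metric spaces and algorithmic
stability. arXiv:1309.1007.

\bibitem[Liverani(1995)]{liverani}
Liverani, C. (1995). Decay of correlations. \emph{Annals of Mathematics},
142:239--301.

\bibitem[Merlev\`ede et~al.(2009)]{mpr}
Merlev\`ede, F., Peligrad, M., and Rio, E. (2009). Bernstein inequality and
moderate deviations under strong mixing conditions. In \emph{High Dimensional
Probability V}, pages 273--292. Institute of Mathematical Statistics.

\bibitem[M\"unch(2023)]{munch}
M\"unch, F. (2023). Ollivier curvature, isoperimetry, concentration, and
log-Sobolev inequality. arXiv:2309.06493.

\bibitem[Nagaev(1957)]{nagaev}
Nagaev, S.~V. (1957). Some limit theorems for stationary Markov chains.
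\emph{Theory of Probability and its Applications}, 2:378--406.

\bibitem[Wu(2005)]{wu}
Wu, W.~B. (2005). Nonlinear system theory: another look at dependence.
\emph{Proceedings of the National Academy of Sciences}, 102:14150--14154.

\bibitem[Zhang(2021)]{zhang}
Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high
dimensional time series. \emph{Statistica Sinica}, 31:797--820.

\end{thebibliography}

\end{document}
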